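# An Algorithm for Distributionally Robust Convex-Concave Fractional Programs with an Accuracy Exponent Determined by the Ambiguity Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many convex subproblems are needed to solve a convex or concave fractional program to absolute accuracy $\epsilon$. The program has $K$ scenarios, bounded ratios and denominators, and an ambiguity polytope $\mathcal Q$. Dey, Kim and Mehrotra proved a bound of order $\epsilon^{-K/2}$. We give an algorithm that needs $\mathcal O(\epsilon^{-e(\mathcal Q)}+\log(1/\epsilon))$ subproblems, with a constant depending on $\mathcal Q$ and on the bounds. The exponent $e(\mathcal Q)\le (K-1)/2$ is given by a rank formula over the faces of $\mathcal Q$, and for several standard sets it stays bounded as $K$ grows. It is at most $L-1$ for probability vectors subject to $L$ linear equations, at most $S$ for a Wasserstein ball around $S$ atoms, and equal to $r/2$ for the average of the $r$ largest ratios, $2\le r<K$.

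For polytopes of probability vectors we prove two lower bounds. Every instance-independent approximation of an interior sublevel set by a union of convex sets needs $\Omega(\epsilon^{-e(\mathcal Q)})$ pieces. For arbitrary algorithms that access the feasible set through convex subproblems, $L-1$ and $r/2$ are the smallest exponents valid for all $K$.

*Keywords:* Fractional programming, Distributionally robust optimization, Second order cone approximation, Worst-case complexity, Hadamard product

## 1. Introduction

This paper concerns the model

$$
\vartheta^*:=\min_{x\in\mathcal X}\ \psi(x),\qquad \psi(x):=\max_{p\in\mathcal Q}\ \sum_{k=1}^K p_k\frac{f_k(x)}{g_k(x)}, \tag{1}
$$

where $\mathcal X\subset\mathbb R^n$ is convex and $\mathcal Q\subset\mathbb R^K_+$ is a polytope. In the *convex* model, positive convex functions are divided by positive concave ones. In the *concave* model, which comes from negating a maximization problem, negative convex functions are divided by positive convex ones. A point $x\in\mathcal X$ is $\epsilon$-optimal if $\psi(x)\le\vartheta^*+\epsilon$.

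Dey et al. (2024) solve both models with a branch-and-bound algorithm called SOC-B. Their Theorem 5.1 bounds its iteration count by a product of $K$ factors of order $\epsilon^{-1/2}$. The set $\mathcal Q$ enters only through $\max_{p\in\mathcal Q}\|p\|_1$, so the exponent is always $K/2$. Yet when $\mathcal Q$ is the whole probability simplex, (1) is quasiconvex and can be solved by bisection. We obtain a bound that accounts for the shape of $\mathcal Q$ in general.

### 1.1. Motivating Examples

*Moment information.* If only a few expectations are known, then $\mathcal Q=\{p\ge0: Hp=h_0\}$. The matrix $H$ has $L$ rows, including the normalization, and $L$ is usually much smaller than $K$.

*Tail risk.* A planner allocating scarce resources may minimize the average inequity over the $r$ worst scenarios. This conditional value-at-risk (CVaR) objective corresponds to probability vectors with entries at most $1/r$.

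*Few observations.* A production model may have $K$ possible parameter vectors, of which only $S$ have been observed. Then $\mathcal Q$ can be a Wasserstein ball around the empirical distribution.

*Unknown mixtures.* The scenarios may form $J$ groups, with a known distribution inside each group and unknown group weights.

### 1.2. Contributions

We define a number $e(\mathcal Q)$ and solve (1) with $\mathcal O(\epsilon^{-e(\mathcal Q)}+\log(1/\epsilon))$ convex subproblems (Theorem 5.1). The result covers the whole framework of Dey et al. (2024). As there, a subproblem consists of the original convex constraints, linear constraints and $K$ second order cone constraints. In the examples above, the exponent $K/2$ is replaced as follows.

| Ambiguity set | Exponent $e(\mathcal Q)$ |
|---|---|
| $L$ linear equations | at most $\min\{L-1,(K-1)/2\}$ |
| CVaR, $2\le r<K$ | $r/2$ |
| Wasserstein ball around $S$ atoms | at most $\min\{S,(K-1)/2\}$ |
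| Mixtures of $J$ disjoint groups | $(K-J)/2$ |

For polytopes of probability vectors, no instance-independent convex cover has a smaller exponent than $e(\mathcal Q)$ (Theorem 6.1). We also bound arbitrary adaptive algorithms in an oracle model (Theorem 6.2). In that model $(K-J)/2$ is optimal, and $L-1$ and $r/2$ are optimal among exponents independent of $K$. We do not claim that $e(\mathcal Q)$ is optimal among adaptive algorithms for every fixed polytope.

## 2. Literature Review

### 2.1. Algorithms for Sums of Ratios

Freund & Jarre (2001) and Benson (2002) give branch-and-bound algorithms for nonlinear sums of ratios. Depetrini & Locatelli (2011) and Mittal & Schulz (2013) give approximation schemes for a fixed number of linear ratios. Kim & Mehrotra (2021) obtain a second order error while discretizing only one quantity per ratio, and Dey et al. (2024) extend this to (1). These two papers are the closest to ours, and Section 3.3 uses a homogeneous variant of their idea.

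The transformation of Charnes & Cooper (1962) is known to remove one dimension from a sum of ratios; see Konno et al. (1991). This device accounts for the step from $K/2$ to $(K-1)/2$. Our contribution is the dependence on $\mathcal Q$.

### 2.2. Robust Fractional Programs

Crouzeix & Ferland (1991) review methods for minimizing the largest of several ratios. Gorissen (2015) treats the worst case of a single uncertain ratio. Bose et al. (2022) approximate variance-regularized sums of fractions by mixed-integer conic programs. We know of no earlier bound for (1) whose exponent is computed from a general ambiguity polytope.

### 2.3. Tools from Other Areas

Our two formulas for the exponent agree by a theorem of Bernstein (2022) on Hadamard products of linear spaces. Antolini et al. (2025) give a short proof of that theorem, and Draisma et al. (2023) obtain the same expression as the dimension of an amoeba.

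Lower bounds from points that cannot share a convex piece appear in the hiding sets of Kaibel & Weltge (2015) and the midpoint lemma of Lubin et al. (2022). Section 6 builds on that principle. The construction in Lemma 6.1 was suggested by the vertical curves in the Heisenberg group studied by Antonelli & Young (2024).

## 3. Convex Approximations

### 3.1. A General Framework

Write $[K]=\{1,\dots,K\}$ and let $\mathbf 1$ be the all-ones vector. Products $u\circ v$ and quotients $u/v$ are coordinatewise. Let $\sigma=1$ in the convex model and $\sigma=-1$ in the concave model. Our standing assumptions are these.

- **(A1)** $\mathcal X$ is nonempty, compact and convex.
- **(A2)** On $\mathcal X$, each $f_k$ is convex, $\sigma g_k$ is concave, and $\sigma f_k>0$.
- **(A3)** On $\mathcal X$, we have $1\le g_k\le\kappa$ and $|f_k|\le Rg_k$ for known $\kappa$ and $R$.
- **(A4)** $\mathcal Q\subset\mathbb R^K_+$ is a nonempty polytope and $\mu:=\min_k\max_{p\in\mathcal Q}p_k>0$.

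Problem (9) of Dey et al. (2024) has this form by linear programming duality. Take $\mathcal Q$ to be the convex hull of their polytope $\mathcal P$ and the rows of their matrix $P$. The bounds computed by their algorithm give (A3) after $f_k$ and $g_k$ are rescaled by a common factor. Deleting scenarios that never receive weight gives (A4).

Put $M=\max_{p\in\mathcal Q}\|p\|_1$ and $\rho(\gamma)=\max_{p\in\mathcal Q}p^T\gamma$. The function $\rho$ is nondecreasing, and $\rho(\gamma+s\mathbf 1)\le\rho(\gamma)+Ms$ for $s\ge0$. Define the convex sets

$$
\begin{aligned}
\mathcal B&=\{(c,d): 1\le d_k\le\kappa,\ |c_k|\le Rd_k,\ k\in[K]\},\\
\mathcal Z&=\{(x,c,d)\in\mathcal X\times\mathcal B: f(x)\le c,\ \sigma d\le\sigma g(x)\}.
\end{aligned}
$$

Every $x\in\mathcal X$ gives a point $(x,f(x),g(x))\in\mathcal Z$. In both models,

$$
f(x)/g(x)\le f(x)/d\le c/d\qquad\text{on }\mathcal Z. \tag{2}
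$$

### 3.2. The Exponent of an Ambiguity Polytope

Call a face $G$ of $\mathcal Q$ *full* if it contains a strictly positive vector. The polytope $\mathcal Q$ is itself a full face. For a level $\theta$ and a vector $\gamma$ with $\rho(\gamma)\le\theta$, let $G(\gamma)=\{p\in\mathcal Q:p^T\gamma=\theta\}$. This is a face, possibly empty.

**Lemma 3.1.** *Suppose $\gamma\ge-2R\mathbf 1$ and $\rho(\gamma)\le\theta\le MR$. Then $\|\gamma\|_\infty\le3MR/\mu$. Moreover, there is $\gamma'\ge\gamma$ such that $\rho(\gamma')\le\theta$ and $G(\gamma')$ is full.*

*Proof.* For each $k$, choose $p\in\mathcal Q$ with $p_k\ge\mu$. Then $\mu(\gamma_k+2R)\le p^T(\gamma+2R\mathbf 1)\le3MR$. Since $\mu\le M$, the first claim follows.

Consequently $\{\gamma'\ge\gamma:\rho(\gamma')\le\theta\}$ is compact. Let $\gamma'$ maximize the coordinate sum on it. If no vertex of $G(\gamma')$ had $p_k>0$, we could increase $\gamma'_k$. Hence the average of these vertices is strictly positive. $\square$

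For a full face $G$, let

$$
U_G=\{u: p^Tu=0\text{ for all }p\in G\},\qquad \ell_G=\dim U_G .
$$

For a partition $\Pi$ of $[K]$ into nonempty blocks, let

$$
V_{G,\Pi}=\bigoplus_{B\in\Pi}\{u\in U_G: u_k=0\text{ for }k\notin B\}.
$$

We define

$$
e_G=\min_\Pi\left(\ell_G-\dim V_{G,\Pi}+\frac{K-|\Pi|}{2}\right),\qquad e(\mathcal Q)=\max_{G\text{ full}}e_G. \tag{3}
$$

The two terms correspond to two grids in the algorithm. Directions in $U_G/V_{G,\Pi}$ are discretized with a step of order $\epsilon$. In each block $B$, a further $|B|-1$ quantities are discretized with a step of order $\sqrt\epsilon$.

A second formula for $e_G$ comes from the following known result. Here "generic" means outside a proper algebraic subset.

**Theorem 3.1** (Bernstein, 2022; in this form, Antolini et al., 2025, Section 3.2). *Let $C\subset\mathbb R^K$ be a subspace contained in no coordinate hyperplane. Let $\operatorname{rk}(B)$ be the dimension of its projection onto the coordinates in $B$. For generic $(p,q)\in C\times C$,*

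$$
\dim(p\circ C+q\circ C)=\min_\Pi\sum_{B\in\Pi}(2\operatorname{rk}(B)-1).
$$

The cited statement is over $\mathbb C$. It applies here because a nonzero minor cannot vanish at all real points.

**Proposition 3.1.** *Let $G$ be full and $C=\operatorname{span}G$. For generic $(p,q)\in C\times C$,*

$$
e_G=\tfrac12\dim(p\circ U_G+q\circ U_G). \tag{4}
$$

*Moreover, $\ell_G/2\le e_G\le\min\{\ell_G,(K-1)/2\}$.*

*Proof.* Generic $p,q$ have no zero entries. The orthogonal complement of $p\circ U_G+q\circ U_G$ is $\{s:p\circ s\in C,\ q\circ s\in C\}$. Multiplication by $p\circ q$ maps it onto $(q\circ C)\cap(p\circ C)$. Since $\dim C=K-\ell_G$, Theorem 3.1 gives

$$
\dim(p\circ U_G+q\circ U_G)=2\ell_G-K+\min_\Pi\sum_{B\in\Pi}(2\operatorname{rk}(B)-1).
$$

Also $\dim V_{G,\Pi}=\sum_{B}(|B|-\operatorname{rk}(B))$. Substituting this in (3) proves (4), and (4) gives $e_G\ge\ell_G/2$. The upper bounds come from the partition into singletons and the partition with one block. $\square$

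For a given face with rational data, the minimum in (3) can be computed in polynomial time (Draisma et al., 2023, Theorem 1.3.3).

### 3.3. Blockwise Conic Approximations

Fix $G$, $\Pi$ and $0<\delta\le R$. Write $V=V_{G,\Pi}$ and $T=R/\delta$. Choose $\lceil\sqrt T\ln(3\kappa)\rceil$ positive numbers whose logarithms approximate every point of $[-\ln(3\kappa),\ln(3\kappa)]$ within $T^{-1/2}$. Let $\Omega_\Pi$ consist of the vectors $\omega$ that equal $1$ at the first index of each block and take one of the chosen values at every other index. Then

$$
|\Omega_\Pi|\le\big(2\sqrt T\ln(3\kappa)\big)^{K-|\Pi|}. \tag{5}
$$

For $a\in\mathbb R^K$ and $\omega\in\Omega_\Pi$, let $\mathcal S(a,\omega)$ be the set of $(c,d,\tau,v)$ satisfying

$$
\begin{aligned}
&(c,d)\in\mathcal B,\qquad v\in V,\qquad \tau\in[R,3R\kappa]^K\text{ constant on each block},\\
&(c_k+2Rd_k+\omega_k\tau_k)^2\le4\omega_kd_k\big(v_k+(a_k+2R+\delta)\tau_k\big),\qquad k\in[K].
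\end{aligned} \tag{6}
$$

The last line consists of rotated second order cone constraints, so the set is convex. Each block has its own scaling variable.

**Proposition 3.2.** *(a) Every point of $\mathcal S(a,\omega)$ satisfies $v/\tau\in V$ and $c/d\le a+v/\tau+\delta\mathbf 1$.*

*(b) Suppose $(c,d)\in\mathcal B$, $w\in V$ and $c/d\le a+w$. Then $(c,d,\tau,\tau\circ w)\in\mathcal S(a,\omega)$ for some $\tau$ and some $\omega\in\Omega_\Pi$.*

*Proof.* The space $V$ is preserved when each block is scaled separately. Put $\tilde c=c+2Rd$, so that $R\le\tilde c_k\le3Rd_k\le3R\kappa$. Part (a) follows from $4\omega_k\tau_k\tilde c_k\le(\tilde c_k+\omega_k\tau_k)^2$ after division by $4\omega_k\tau_kd_k$.

For (b), let $\tau$ on each block equal the first entry of $\tilde c$ in that block. Choose $\omega\in\Omega_\Pi$ so that $\tilde c_k=\omega_k\tau_k\exp(y_k)$ with $y_k^2\le\delta/R\le1$. Since $\cosh^2(y/2)\le1+y^2/3$ for $|y|\le1$,

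$$
(\tilde c_k+\omega_k\tau_k)^2=4\omega_k\tau_k\tilde c_k\cosh^2(y_k/2)\le4\omega_k\tau_k(\tilde c_k+\delta d_k).
$$

Now $\tilde c_k\le(a_k+w_k+2R)d_k$ gives (6). $\square$

## 4. A Level-Search Algorithm

### 4.1. Approximation Problems

Choose a partition $\Pi_G$ for each full face, and put

$$
V_G=V_{G,\Pi_G},\qquad m_G=\ell_G-\dim V_G,\qquad n_G=K-|\Pi_G|.
$$

Let $\bar\ell=\max_G\ell_G$ and $h=1+\bar\ell-\min_G\ell_G$, where $G$ ranges over full faces. Given a level $\theta\le MR$ and a tolerance $0<\eta\le MR$, set

$$
\delta=\frac{\eta}{3hM},\qquad s_G=3\delta(\bar\ell-\ell_G).
$$

Then $s_G+3\delta\le\eta/M\le R$.

Let $\mathcal N_G$ be a maximal subset of

$$
\{\gamma:\|\gamma\|_\infty\le3MR/\mu,\ p^T\gamma=\theta\text{ for all }p\in G\}
$$

whose points are more than $\delta$ apart in the seminorm $\min_{w\in V_G}\|\cdot-w\|_\infty$. Differences of these points lie in $U_G$ and have seminorm at most $6MR/\mu$. Comparing volumes of balls in $U_G/V_G$ gives

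$$
|\mathcal N_G|\le\left(1+\frac{12MR}{\mu\delta}\right)^{m_G}\le\left(\frac{13MT}{\mu}\right)^{m_G}. \tag{7}
$$

For each full face $G$, each $a\in\mathcal N_G$ and each $\omega\in\Omega_{\Pi_G}$, the approximation problem is

$$
\text{find }(x,c,d,\tau,v)\quad\text{s.t.}\quad (x,c,d)\in\mathcal Z,\quad (c,d,\tau,v)\in\mathcal S\big(a+(s_G+\delta)\mathbf 1,\omega\big). \tag{8}
$$

### 4.2. Main Algorithm

The solver may return any solution of (8). We evaluate $\psi$ at each returned point by one linear program over $\mathcal Q$.

**Algorithm 1**

1. Choose $x_{\rm CB}\in\mathcal X$. Set $\underline\theta\leftarrow-MR$ and $\Delta\leftarrow2MR$.
2. If $\Delta\le\epsilon$, return $x_{\rm CB}$.
3. Set $\eta\leftarrow\Delta/3$ and $\theta\leftarrow\underline\theta+\eta$. Solve all problems (8).
4. If a returned point has $\psi(x)\le\theta+\eta$, set $x_{\rm CB}\leftarrow x$. Otherwise set $\underline\theta\leftarrow\theta$.
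5. Set $\Delta\leftarrow2\Delta/3$ and go to Step 2.

## 5. Convergence Analysis

Problem (8) ignores the vectors of $\mathcal Q$ outside $G$, so its solutions may have poor objective values. The proof shows that a segment from a good solution to a poor one contains a good solution associated with a larger face. This cannot go on indefinitely.

**Theorem 5.1.** *Assume (A1)–(A4).*

*(a) Let $\theta\le MR$ and $0<\eta\le MR$. If some $x\in\mathcal X$ has $\psi(x)\le\theta$, then one of the problems (8) is feasible and all its solutions satisfy $\psi(x)\le\theta+\eta$.*

*(b) For $0<\epsilon<2MR$, Algorithm 1 returns an $\epsilon$-optimal solution after at most $\sum_{G\text{ full}}N_G$ problems (8), where*

$$
N_G=6\left(\frac{13M}{\mu}\right)^{m_G}\big(2\ln(3\kappa)\big)^{n_G}\left(\frac{9hMR}{\epsilon}\right)^{m_G+n_G/2} \tag{9}
$$

*if $m_G+n_G>0$, and $N_G=\lceil\log_{3/2}(2MR/\epsilon)\rceil$ otherwise. With partitions attaining (3), the total is*

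$$
\mathcal O\big(\epsilon^{-e(\mathcal Q)}+\log(1/\epsilon)\big),
$$

*with a constant depending only on $\mathcal Q$, $R$ and $\kappa$.*

*Proof.* (a) Call $(x,c,d,\gamma)$ a *witness* if

$$
(x,c,d)\in\mathcal Z,\qquad\rho(\gamma)\le\theta,\qquad G(\gamma)\text{ is full},\qquad c/d\le\gamma+s_{G(\gamma)}\mathbf 1.
$$

A witness exists by Lemma 3.1 applied to $f(x)/g(x)$. Choose a witness $(x^0,c^0,d^0,\gamma^0)$ whose face $G=G(\gamma^0)$ has the smallest $\ell_G$.

We have $\gamma^0\ge-(R+s_G)\mathbf 1\ge-2R\mathbf 1$. By Lemma 3.1 and the maximality of $\mathcal N_G$, there are $a\in\mathcal N_G$ and $w^0\in V_G$ with

$$
\|\gamma^0-a-w^0\|_\infty\le\delta. \tag{10}
$$

Thus $c^0/d^0\le a+(s_G+\delta)\mathbf 1+w^0$. By Proposition 3.2(b), for some $\omega$ problem (8) has a solution $(x^0,c^0,d^0,\tau^0,v^0)$ with $v^0/\tau^0=w^0$.

Let $(x^1,c^1,d^1,\tau^1,v^1)$ be any solution of the same problem. Index the segment between the two solutions by $t\in[0,1]$. It consists of solutions. Put

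$$
\gamma^t=\gamma^0+v^t/\tau^t-w^0.
$$

This is a continuous curve in $\gamma^0+V_G$, so $p^T\gamma^t=\theta$ for all $p\in G$. Proposition 3.2(a) and (10) give

$$
c^t/d^t\le a+v^t/\tau^t+(s_G+2\delta)\mathbf 1\le\gamma^t+(s_G+3\delta)\mathbf 1. \tag{11}
$$

Suppose $\rho(\gamma^1)>\theta$, and let $t^*<1$ be the largest $t$ with $\rho(\gamma^t)\le\theta$. Since $\mathcal Q$ has finitely many vertices, one vertex $p$ satisfies $p^T\gamma^t>\theta$ along a sequence $t\downarrow t^*$. Hence $p^T\gamma^{t^*}=\theta$, and $p$ is not orthogonal to $U_G$.

The face $G'=G(\gamma^{t^*})$ contains $G$ and $p$. It is therefore full, with $\ell_{G'}<\ell_G$ and $s_{G'}\ge s_G+3\delta$. By (11), the point at $t^*$ is a witness, contrary to the choice of $G$.

Thus $\rho(\gamma^1)\le\theta$. By (2) and (11),

$$
\psi(x^1)\le\theta+M(s_G+3\delta)\le\theta+\eta .
$$

(b) The inequalities

$$
\underline\theta\le\vartheta^*\le\psi(x_{\rm CB})\le\underline\theta+\Delta\le MR
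$$

hold initially. If Step 4 finds a point, its value is at most $\underline\theta+2\Delta/3$. Otherwise (a) gives $\vartheta^*\ge\theta$, and the updates leave $\underline\theta+\Delta$ unchanged. So the inequalities persist, and the output is $\epsilon$-optimal.

There are $\lceil\log_{3/2}(2MR/\epsilon)\rceil$ rounds. By (5) and (7), face $G$ contributes at most

$$
(13M/\mu)^{m_G}(2\ln(3\kappa))^{n_G}\,T^{m_G+n_G/2}
$$

problems to a round, where $T=9hMR/\Delta<9hMR/\epsilon$. The value of $T$ grows by a factor $3/2$ per round. If $m_G+n_G>0$, the sum over rounds is at most $(1-\sqrt{2/3})^{-1}<6$ times its last term. $\square$

## 6. Lower Bounds

In this section $\mathcal Q$ consists of probability vectors and $\kappa>1$. Then $\rho(\gamma+s\mathbf 1)=\rho(\gamma)+s$ for all real $s$.

For a full face $G$, the cone

$$
\Gamma_G=\{u\in U_G:\rho(u)=0\}
$$

has nonempty interior in $U_G$. To see this, take a vector exposing $G$ and subtract a multiple of $\mathbf 1$, so that it vanishes on $G$ and is negative at all other vertices. Small perturbations within $U_G$ keep these properties. If $G=\mathcal Q$, then $\Gamma_G=U_G$.

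### 6.1. Instance-Independent Convex Covers

An *$\epsilon$-cover at level $\theta$* is a family of convex sets $S_1,\dots,S_N\subset\mathcal B$ with

$$
\{(c,d)\in\mathcal B:\rho(c/d)\le\theta\}\ \subset\ \bigcup_iS_i\ \subset\ \{(c,d)\in\mathcal B:\rho(c/d)\le\theta+\epsilon\}.
$$

Fixing $\theta$ in the piecewise-linear relaxation of Dey et al. (2024), with a step of order $\sqrt\epsilon$, gives such a cover with $\mathcal O(\epsilon^{-K/2})$ members.

**Theorem 6.1.** *Let $\mathcal Q$ consist of probability vectors, let $\kappa>1$, and fix $|\theta|<R$.*

*(a) Every $\epsilon$-cover at level $\theta$ has $\Omega(\epsilon^{-e(\mathcal Q)})$ members as $\epsilon\to0$.*

*(b) If $\mathcal Q$ is its only full face, as is the case for $\mathcal Q=\{p\ge0:Hp=h_0\}$, then the smallest cover has $\Theta(\epsilon^{-e(\mathcal Q)})$ members.*

*Proof.* (a) We may assume $e(\mathcal Q)>0$. Fix $G$ with $e_G=e(\mathcal Q)$. Write $U=U_G$, $C=U^\perp$, $\ell=\ell_G$ and $j=2e_G-\ell$. We construct a family of points with $\ell+j$ parameters and bound the parameter volume that one convex set can cover.

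*Step 1: the family.* Positive multiples of relative interior points of $G$ form an open subset of $C$. By Proposition 3.1, there are $p^*\in\operatorname{relint}G$ and $q\in C$ with

$$
\dim(p^*\circ U+q\circ U)=\ell+j.
$$

Since $G$ is full, $p^*>0$. After subtracting a multiple of $p^*$ from $q$ and rescaling, we may assume $\mathbf 1^Tq=0$ and $p^*\pm q\in\operatorname{relint}G$.

Consider the bilinear form $\Lambda(a,u)=a^T(q\circ u/p^*)$ on $C\times U$. We have $\Lambda(\cdot,u)=0$ exactly when $q\circ u\in p^*\circ U$, so $\Lambda$ has rank $j$. Also $\Lambda(p^*,\cdot)=0$. Hence there are $a^1,\dots,a^j\in C$ with zero coordinate sums, and a basis $u^1,\dots,u^\ell$ of $U$, such that $\Lambda(a^i,u^{i'})$ is $1$ for $i=i'$ and $0$ otherwise.

Replace $(c_k,d_k)$ by $\frac{2p_k^*}{1+\kappa}(c_k-\theta d_k,\,d_k)$. After this linear change the level is $0$, and $(0,p^*)$ is an interior point of $\mathcal B$. For $(w,s)\in I=[-r_0,r_0]^{j+\ell}$, put

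$$
p=p^*+\sum_iw_ia^i,\qquad u=\sum_is_iu^i,\qquad d=\frac p{\mathbf 1-u},\qquad z(w,s)=(u\circ d,\,d).
$$

Take $r_0$ small enough that $z(w,s)\in\mathcal B$ and $p\pm q\in G$ throughout $I$. These points satisfy $c/d=u$ and $d-c=p$.

Every point with $u\in\Gamma_G$ must be covered, and the corresponding parameters have positive volume. Let $S$ be a member of the cover, which we may take to be closed. It suffices to prove

$$
\operatorname{vol}E=\mathcal O(\epsilon^{(\ell+j)/2}),\qquad E=\{(w,s)\in I:z(w,s)\in S\}. \tag{12}
$$

All constants below are independent of $S$, of $\epsilon$ and of the points chosen.

*Step 2: two second derivatives.* Define

$$
\phi_0(c,d)=(d-c)^T(c/d)=\sum_k(c_k-c_k^2/d_k),\qquad\phi_1(c,d)=q^T(c/d).
$$

The function $\phi_0$ is concave and vanishes on $z(E)$, so it is nonnegative on $\operatorname{conv}z(E)$. On this hull $d-c\pm q\in G$, and therefore $\phi_0\pm\phi_1\le\rho(c/d)\le\epsilon$. Thus $|\phi_0|\le\epsilon$ and $|\phi_1|\le\epsilon$ there.

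Fix $z^0=(c^0,d^0)=z(w^0,s^0)$ with $(w^0,s^0)\in E$, and write $p^0=d^0-c^0$ and $\bar u=c^0/d^0$. Let $z=(c,d)\in\operatorname{conv}z(E)$.

Along $z^0+t(z-z^0)$, $0\le t\le1$, each $\phi_i$ is a polynomial of degree at most $K+1$ divided by $\prod_kd_k(t)$. The denominator has bounded coefficients and is bounded away from zero. The numerator is $\mathcal O(\epsilon)$ on $[0,1]$, so its coefficients are $\mathcal O(\epsilon)$ by equivalence of norms. Hence both second derivatives at $t=0$ are $\mathcal O(\epsilon)$.

With $y=c-\bar u\circ d$, we have $c(t)=\bar u\circ d(t)+ty$. The two second derivatives are therefore

$$
-2\sum_k\frac{y_k^2}{d_k^0}\qquad\text{and}\qquad-2\sum_k\frac{q_k(d_k-d_k^0)y_k}{(d_k^0)^2}.
$$

The first gives $\|y\|^2=\mathcal O(\epsilon)$. In the second, substitute $d-d^0=(p-p^0+y)/(\mathbf 1-\bar u)$, where $p=d-c$. The terms quadratic in $y$ are $\mathcal O(\epsilon)$, and we obtain

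$$
\xi^T\zeta=\mathcal O(\epsilon),\qquad\text{where}\quad p-p^0=\sum_i\xi_ia^i,\quad\zeta_i=\sum_k\frac{q_ka_k^iy_k}{p_k^0d_k^0}. \tag{13}
$$

*Step 3: the volume.* The vector $(\xi,\zeta)$ is an affine function of $z$. It maps $\operatorname{conv}z(E)$ onto a compact convex set $W\subset\mathbb R^{2j}$. Applying (13) to two points of $W$ and their midpoint gives $\xi^T\zeta'+\xi'^T\zeta=\mathcal O(\epsilon)$. So every square matrix $X$ with columns in $W$ satisfies

$$
(\det X)^2=\left|\det\left(X^T\begin{pmatrix}0&I_j\\ I_j&0\end{pmatrix}X\right)\right|=\mathcal O(\epsilon^{2j}).
$$

Choose $X$ maximizing $|\det X|$. Either $W$ has volume zero, or Cramer's rule gives $W\subset X[-1,1]^{2j}$. In both cases $\operatorname{vol}W=\mathcal O(\epsilon^j)$. For $j=0$ this factor is absent.

Define $\Psi(w,s)=(\xi,\zeta,s_{j+1},\dots,s_\ell)$, with $\xi$ and $\zeta$ evaluated at $z(w,s)$. At such points $\xi=w-w^0$ and $y=d\circ(u-\bar u)$. The Jacobian of $\Psi$ is continuous in $(w,s,w^0,s^0)$. By the choice of the $a^i$ and $u^i$, it is the identity when all four vanish.

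For small $r_0$, the Jacobian is thus within $1/2$ of the identity in operator norm on $I$. Hence $\Psi$ is injective and $\operatorname{vol}E\le2^{\ell+j}\operatorname{vol}\Psi(E)$. Finally, $\|y\|^2=\mathcal O(\epsilon)$ gives $\|s-s^0\|=\mathcal O(\sqrt\epsilon)$ on $E$. Therefore

$$
\operatorname{vol}\Psi(E)=\mathcal O\big(\epsilon^j\,\epsilon^{(\ell-j)/2}\big),
$$

which proves (12).

(b) Take $G=\mathcal Q$, an optimal partition and $\eta=\epsilon$. Project the sets $\mathcal S(a+\delta\mathbf 1,\omega)$ of Section 4.1 onto $(c,d)$. They cover the sublevel set by Lemma 3.1, the maximality of $\mathcal N_G$ and Proposition 3.2(b). Since $\rho=\theta$ on $a+V_G$, Proposition 3.2(a) gives $\rho(c/d)\le\theta+2\delta\le\theta+\epsilon$ on each of them. Their number is $\mathcal O(\epsilon^{-e(\mathcal Q)})$ by (5) and (7). $\square$

### 6.2. Adaptive Algorithms

In the *oracle model*, an algorithm knows $\mathcal Q$, $f$ and $g$, and learns about $\mathcal X$ through queries. A query is a lower semicontinuous convex function $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The answer is an arbitrary minimizer of $\varphi$ over $\mathcal X$. Added constraints are encoded by infinite values, and auxiliary variables by partial minimization. The algorithm may be adaptive and randomized, and must succeed with probability at least $1/2$ on every instance.

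A set of scenarios is a *pool* of a full face $G$ if $G$ is closed under redistributing mass within that set. Every $u\in U_G$ is constant on a pool. Disjoint pools are *independent* if these constant values are linearly independent functionals on $U_G$.

**Lemma 6.1.** *Let $b\ge2$ and $D\ge1$ be integers. There are functions $\chi_0,\dots,\chi_b:\{0,\dots,b^D-1\}\to[-2,2]$ such that all independent, identically distributed $X,X'$ in this domain satisfy*

$$
\max_v|\operatorname{Cov}(\chi_v(X),X)|\ge\frac{100^{-D}}{8(b+1)}\Pr(X\ne X').
$$

The proof is in Appendix A.

**Theorem 6.2.** *Let $\mathcal Q$ consist of probability vectors, and fix $\kappa>1$, $R>0$ and an integer $b\ge2$. Let $G$ be a full face with $\ell_G\ge1$. Suppose it has $t\ge0$ independent pools, each of size at least $2(b+1)$. Then every algorithm in the oracle model needs $\Omega(\epsilon^{-\alpha})$ queries in the worst case, where*

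$$
\alpha=\frac{\ell_G-t}{2}+t\,\frac{\ln b}{\ln(100b)}.
$$

*This holds for either value of $\sigma$ and for affine $f,g$, with $n$ depending on $\epsilon$.*

*Proof.* *Step 1: the instances.* Choose linear coordinates on $U_G$ whose first $t$ entries are the pool values. Fix a full-dimensional cube in these coordinates that lies in $\Gamma_G$. Scale it so that $\|u\|_\infty\le\min\{R/4,(\kappa-1)/2\}$ on it.

For an integer $D\ge1$, let $\lambda=(100b)^{-D}$. Place a uniform grid on the cube, with $b^D$ values in each of the first $t$ coordinates and $\lceil\lambda^{-1/2}\rceil$ values in each other coordinate. Denote its points by $u^a$, where $a\in\mathcal A$ is the integer multi-index, counted from zero. Then $|\mathcal A|\ge\lambda^{-\alpha}$.

Let $\bar d=(1+\kappa)/2$. Outside the pools, put $d^a_k=\bar d+u^a_k$. To each scenario of pool $i$, assign one of the functions

$$
d_k^a=\bar d\pm\frac{\kappa-1}{4}\chi_v(a_i),\qquad v=0,\dots,b,
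$$

using each of the $2(b+1)$ choices at least once. For probability vectors $x\in\mathbb R^{\mathcal A}$, define

$$
g_k(x)=\sum_ax_ad^a_k,\qquad f_k(x)=\sum_ax_ad_k^a\,(u_k^a+\sigma R/2).
$$

These functions satisfy (A2) and (A3), and $\psi=\sigma R/2$ at every unit vector.

Let $\mathcal X_\circ$ be the set of probability vectors with all entries at most $1/2$. Let $\mathcal X_a$ be obtained by dropping this bound on entry $a$. The instances are the sets $\mathcal X_a$, each of which contains a unit vector.

*Step 2: the gap.* Regard $x\in\mathcal X_\circ$ as the law of two independent indices $a,a'$. Then $\Pr(a\ne a')\ge1/2$, and

$$
\frac{f_k(x)}{g_k(x)}=\frac{\sigma R}2+\mathbb Eu^a_k+\frac{\operatorname{Cov}(d^a_k,u^a_k)}{\mathbb Ed^a_k}.
$$

Fix a strictly positive $p^*\in G$. Move its mass in each pool to the scenario with the largest covariance. That covariance is nonnegative because both signs occur. The resulting vector lies in $G$, so it is orthogonal to $\mathbb Eu^a$. Hence

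$$
\psi(x)-\frac{\sigma R}2\ge\frac{\min_kp_k^*}{\kappa}\left(\sum_{k\text{ outside pools}}\operatorname{Var}(u_k^a)+\sum_{i=1}^t\max_{k\in\text{pool }i}\operatorname{Cov}(d_k^a,u_k^a)\right).
$$

By Lemma 6.1, the term for pool $i$ is at least a positive constant times $\lambda\Pr(a_i\ne a_i')$.

If $a\ne a'$ agree in their first $t$ entries, then $u^a-u^{a'}$ vanishes on the pools and has squared norm at least a positive constant times $\lambda$. The sum of variances is therefore at least a positive constant times $\lambda$ times the probability of this event.

These events together cover $\{a\ne a'\}$. Thus $\psi\ge\sigma R/2+c_0\lambda$ on $\mathcal X_\circ$, with $c_0>0$ independent of $D$. For small $\epsilon$, take the largest $D$ with $c_0\lambda>\epsilon$. Then $|\mathcal A|=\Omega(\epsilon^{-\alpha})$, and every $\epsilon$-optimal point of $\mathcal X_a$ has $x_a>1/2$.

*Step 3: the queries.* For any query $\varphi$, at most one $a$ satisfies $\min_{\mathcal X_a}\varphi<\min_{\mathcal X_\circ}\varphi$. Indeed, suppose $a\ne a'$ both did, with minimizers $x$ and $x'$. Then $x_a>1/2\ge x'_a$. The point between them whose entry $a$ equals $1/2$ lies in $\mathcal X_\circ$, which contradicts convexity of $\varphi$.

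Let the oracle return a fixed minimizer over $\mathcal X_\circ$ whenever that answer is valid. Fix the random choices of an algorithm making at most $N$ queries. All but at most $N$ instances produce the same answers and the same output. That output is $\epsilon$-optimal for at most one of them.

The success probability on a uniformly random instance is therefore at most $(N+1)/|\mathcal A|$, so $N\ge|\mathcal A|/2-1$. $\square$

With $t=0$, the theorem gives the lower exponent $\bar\ell/2\ge e(\mathcal Q)/2$. If $\mathcal Q$ has a strictly positive vertex, then $\bar\ell=K-1$ and the bounds meet at $(K-1)/2$. This applies to a sufficiently small Wasserstein ball around a distribution of full support.

## 7. Distributionally Robust Optimization

We now prove the entries of the table in Section 1.2. Throughout, $\mathcal Q$ consists of probability vectors and (A1)–(A4) hold. Statements about optimality refer to the oracle model with $\kappa>1$.

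### 7.1. Moment Constraints

**Corollary 7.1.** *Let $\mathcal Q=\{p\ge0:Hp=h_0\}$ with $\operatorname{rank}H=L\ge2$. Then $e(\mathcal Q)\le\min\{L-1,(K-1)/2\}$, and an $\epsilon$-optimal solution can be found with at most*

$$
6\left(\frac{117R}{\mu\epsilon}\right)^{L-1}
$$

*problems (8). No exponent below $L-1$ is valid for all such sets, even if the constant may depend on the set.*

*Proof.* A proper face has a coordinate that vanishes identically, so $\mathcal Q$ is the only full face. It has dimension $K-L$, which gives $\ell_{\mathcal Q}=L-1$. Apply Proposition 3.1, and apply (9) with singleton blocks and $h=M=1$.

For the lower bound, take $L$ groups of $2(b+1)$ scenarios and prescribe mass $1/L$ for each group. Any $L-1$ groups are independent pools. Theorem 6.2 gives the exponent $(L-1)\ln b/\ln(100b)$, which tends to $L-1$ as $b\to\infty$. $\square$

### 7.2. Conditional Value-at-Risk

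**Corollary 7.2.** *Let $\mathcal Q=\{p:0\le p_k\le1/r,\ \mathbf 1^Tp=1\}$ for an integer $2\le r<K$. Then $e(\mathcal Q)=r/2$. No smaller exponent is valid for all $K$.*

*Proof.* The full faces are $G_I=\{p\in\mathcal Q:p_k=1/r\text{ for }k\in I\}$ with $|I|\le r-1$. The space $U_{G_I}$ consists of the vectors that have a common value $u_0$ outside $I$ and satisfy

$$
\sum_{k\in I}u_k+(r-|I|)u_0=0.
$$

Thus $\ell_{G_I}=|I|$, and $e_{G_\emptyset}=0$. For $I\ne\emptyset$, use the block $I$ and singletons elsewhere. This gives $m_G=1$ and $n_G=|I|-1$, so $e_{G_I}\le(|I|+1)/2\le r/2$.

Now let $|I|=r-1$, $U=U_{G_I}$, and choose $u\in U$ with $u_0=1$. At least two scenarios lie outside $I$, so generic $p,q\in\operatorname{span}G_I$ are not proportional there. Hence $q\circ u\notin p\circ U$, and (4) gives $2e_{G_I}\ge r$.

The complement of $I$ is an independent pool of this face. With $b=\lfloor(K-r+1)/2\rfloor-1$ and $K$ large, Theorem 6.2 gives the exponent $(r-2)/2+\ln b/\ln(100b)$. This tends to $r/2$. $\square$

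### 7.3. Wasserstein Balls

**Corollary 7.3.** *Let $\mathcal Q$ be a Wasserstein ball on $K$ scenarios whose center has $S$ atoms. Then $e(\mathcal Q)\le\min\{S,(K-1)/2\}$ for every radius and every ground metric.*

*Proof.* Let $p^0$ be the center, $\Delta_W$ the radius and $D_{ks}$ the distances. Linear programming duality gives

$$
\rho(\gamma)=\min\Big\{\lambda\Delta_W+\sum_{s=1}^Sp^0_s\nu_s:\ \lambda\ge0,\ \gamma\le\hat\gamma(\nu,\lambda)\Big\},\qquad\hat\gamma_k(\nu,\lambda)=\min_s(\nu_s+\lambda D_{ks}).
$$

Let $G$ be full, $u\in\Gamma_G$, and $(\nu,\lambda)$ optimal for $u$. Then $u\le\hat\gamma$ and $\rho(\hat\gamma)\le0$. A strictly positive $p\in G$ has $p^T\hat\gamma\le0=p^Tu$, so $u=\hat\gamma$.

Thus $\Gamma_G$ lies in a piecewise-linear image of the hyperplane $\lambda\Delta_W+\sum_sp_s^0\nu_s=0$ in $\mathbb R^{S+1}$. Therefore $\ell_G\le S$, and Proposition 3.1 applies. $\square$

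### 7.4. Mixtures

**Corollary 7.4.** *Let $\mathcal Q$ be the convex hull of $J<K$ distributions whose supports partition $[K]$. Then $e(\mathcal Q)=(K-J)/2$, and this exponent is optimal.*

*Proof.* The only full face is $\mathcal Q$, and $\ell_{\mathcal Q}=K-J$. The partition into supports has $m_G=0$ and $n_G=K-J$. Proposition 3.1 and Theorem 6.2 with $t=0$ give the matching bounds. $\square$

## 8. Concluding Remarks

We replaced the exponent $K/2$ in the bound of Dey et al. (2024) by $e(\mathcal Q)$. The new exponent is always smaller, and it remains bounded in $K$ when $L$, $r$ or $S$ is fixed in the corresponding model.

Our bounds count exactly solved subproblems. They exclude the enumeration of faces and the construction of the grids, neither of which uses $\mathcal X$, $f$ or $g$. The number of full faces can be exponential in $K$. It is one for moment sets and $\sum_{i<r}\binom Ki$ for CVaR. We have not tested the algorithm numerically.

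For a fixed polytope of probability vectors, the best exponent of an adaptive algorithm lies between $\bar\ell/2$ and $e(\mathcal Q)$. We have not determined it when these two numbers differ.

## Appendix A. Proofs

*Proof of Lemma 6.1.* Let $x_0,\dots,x_{D-1}$ be the base-$b$ digits of $x$, most significant first. Define

$$
\chi_v(x)=\sum_{i:\,x_i=v}10^{-i}\quad(0\le v<b),\qquad\chi_b(x)=\sum_{j\le i}10^{-i-j}\operatorname{sgn}(x_i-x_j).
$$

All these functions are bounded in absolute value by $(10/9)^2<2$. Put

$$
\Phi(x,y)=\sum_{j\le i}\frac{\operatorname{sgn}(x_i-y_j)-\operatorname{sgn}(x_i-x_j)}{10^{i+j}}+\sum_{j>i}\frac{\operatorname{sgn}(x_i-y_j)-\operatorname{sgn}(y_i-y_j)}{10^{i+j}}.
$$

For fixed $y$, this is a constant plus

$$
\sum_{v<b}\Big(\sum_j10^{-j}\operatorname{sgn}(v-y_j)\Big)\chi_v(x)-\chi_b(x). \tag{A.1}
$$

Each coefficient in (A.1) has absolute value at most $2$.

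Clearly $\Phi(y,y)=0$. Suppose $x\ne y$, and let $k$ be the first digit at which they differ. All terms with $\min\{i,j\}<k$ vanish. The term $i=j=k$ equals $100^{-k}\operatorname{sgn}(x-y)$. The remaining terms have total absolute value at most

$$
2\cdot100^{-k}\big((10/9)^2-1\big)<\tfrac12\,100^{-k}.
$$

With $\beta=100^{-D}$, it follows that $\Phi(x,y)\ge\beta$ for $x>y$ and $\Phi(x,y)\le0$ for $x\le y$.

Take $y=\lfloor\mathbb EX\rfloor$. Then

$$
\operatorname{Cov}(\Phi(X,y),X)=\mathbb E\big[(\Phi(X,y)-\beta/2)(X-\mathbb EX)\big]\ge\frac\beta2\,\mathbb E|X-\mathbb EX|\ge\frac\beta4\Pr(X\ne X').
$$

The last step uses $\Pr(X\ne X')\le\mathbb E|X-X'|\le2\,\mathbb E|X-\mathbb EX|$. By (A.1), the covariance on the left is at most $2(b+1)\max_v|\operatorname{Cov}(\chi_v(X),X)|$. $\square$
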